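# M-Best-Diverse Labelings for Submodular Energies with Potts Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirillov et al. proved that $M$ best diverse labelings of a submodular energy can be inferred jointly and exactly. For multilabel Potts energies they proposed heuristics without guarantees. We extend their theorem to sums of a submodular energy and Potts terms. Our algorithms run in time polynomial in $M$. Their error is proportional to the amount by which the Potts terms raise the optimum, so they are exact when these terms are absent. For Potts energies with Hamming diversity we obtain approximation ratio $O(\log M)$, for any number of labels and any diversity weight. Under the Unique Games Conjecture this is optimal up to a constant factor.

## 1 Introduction

Inference in graphical models is commonly posed as energy minimization. When one minimizer is not informative enough, one asks for $M$ labelings that have low energy and differ from each other. They can be computed one after another [2], or jointly, by minimizing their total energy minus a reward for diversity [3].

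The main theorem of Kirillov et al. [1, Thm. 2] solves the joint problem for submodular energies. It rests on the fact that sorting the $M$ labels at every node does not increase such an energy. The Potts model with three or more labels is not submodular, although it is the model behind the category-level segmentation experiment of [1]. There the order is imposed heuristically, or the energy is replaced by a learned submodular one. We determine what can be guaranteed in this case.

**Our contributions.**

- We extend the theorem of [1] to submodular energies with added Potts terms (Theorem 1). If the submodular part distinguishes $q$ groups of labels and the diversity measure is concave, we achieve ratio $O(q\log M)$. For all measures allowed in [1] we achieve ratio $K-1$, where $K$ is the number of labels. Without Potts terms both algorithms are exact.
- Potts energies have $q=1$, so their ratio is $O(\log M)$. Imposing an order can lose a factor $M$.
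- Under the Unique Games Conjecture, ratios below $1+\frac13\lfloor\log_2M\rfloor$ are unattainable for Potts energies, and ratios below $q-1$ are unattainable in general (Theorem 2). The approximability of the joint Potts problem is therefore $\Theta(\log M)$.

**Related work.** The exact results that followed [1] retain its lattice structure. They include the reduction to parametric minimization for binary energies [4] and algorithms for diverse minimum cuts and stable matchings [5, 6]. General approximation frameworks such as [7] give up a fraction of the diversity, which is an unbounded loss when the diversity weight is large.

A single Potts labeling can be approximated within a factor 2 [8, 9]. The clique encoding of [3] treats $M$-tuples of labels as new labels. Applying the $\alpha$-expansion bound of [8] to it gives ratio $2M$, using $K^M$ labels. We know of no earlier ratio for the joint Potts problem that is sublinear in $M$ and independent of $K$.

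*Metric multi-labeling* [10] assigns a set of labels to each node, without arranging the sets into labelings. It is solved by correlated rounding with exact marginals [10, 11], for which constant stretch is now known [12, 13]. We do not need exact marginals, and use an elementary form of order sampling [14] instead.

Arranging label sets consistently is the *worker-task assignment* problem. Our Lemma 2 is the random-permutation algorithm of Berger et al. [15], with the analysis adapted to changing sets of workers. Kuszmaul [16] proved a nearly logarithmic lower bound for the related problem of history-independent allocation. We prove the average-case bound that we need directly, with a parallelogram argument in the style of [17]. Our hardness reduction follows the long-code method of [18, 19].

**Organization of the paper.** Section 2 gives the background and defines the energies we consider. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 concludes. All proofs are in the supplementary material.

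## 2 Preliminaries

**Energy minimization.** Let $\mathcal V$ be a finite set of nodes and $L=\{1,\dots,K\}$ a set of labels. An *energy* assigns a rational number $E(y)$ to each labeling $y\in L^{\mathcal V}$. We write $[\![\cdot]\!]$ for the indicator of a statement, $[M]=\{1,\dots,M\}$, and $H_M=\sum_{i=1}^M1/i$. The Hamming distance on $L^M$ is $d_H$.

**Joint computation of M-best-diverse labelings.** Given $\lambda>0$, the task is to minimize

$$E^M(\{y\})=\sum_{i=1}^M E(y^i)-\lambda\sum_{v\in\mathcal V}\Delta_v(y_v^1,\dots,y_v^M)\tag{1}$$

over tuples $\{y\}=(y^1,\dots,y^M)$. We call the indices $i\in[M]$ *slots*. The *count* $n_{vl}$ is the number of slots $i$ with $y_v^i=l$.

**Node-wise diversity.** A measure is *admissible* if each $\Delta_v$ is permutation invariant and satisfies

$$\Delta_v(a\vee b)+\Delta_v(a\wedge b)\ge\Delta_v(a)+\Delta_v(b)$$

for all nondecreasing $a,b\in L^M$. Here $\vee$ and $\wedge$ are the coordinate-wise maximum and minimum.

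A measure is *concave* if $\Delta_v=\sum_l g_{vl}(n_{vl})$ for concave functions $g_{vl}$ on $\{0,\dots,M\}$. The Hamming measure $\sum_{i<j}[\![y_v^i\ne y_v^j]\!]$ is admissible. It is also concave, with $g_{vl}(n)=n(M-n)/2$. The number of distinct labels at a node is another concave measure.

**Submodularity.** A function $S$ on a product of chains is *submodular* if $S(a\vee b)+S(a\wedge b)\le S(a)+S(b)$ for all $a,b$. We use two results of [1].

**Theorem A** ([1, proof of Thm. 1, and Thm. 2]).

1. *If $S$ is submodular, sorting the values $a_v^1,\dots,a_v^M$ at every node does not increase $\sum_iS(a^i)$.*
2. *If $E$ is submodular and the measure is admissible, then (1) reduces to one submodular minimization and is solvable in polynomial time.*

**Energies with Potts terms.** Let $h\colon L\to[q]$ be a nondecreasing surjection. We call $h(l)$ the *level* of label $l$ and apply $h$ to labelings node by node. We consider energies $E=E_0+P$ with

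$$E_0(y)=S(h(y))+\sum_v\theta_v(y_v),\qquad P(y)=\sum_{uv}w_{uv}[\![y_u\ne y_v]\!].\tag{2}$$

The function $S$ is submodular on $[q]^{\mathcal V}$, may have any order, and is given by an evaluation oracle. The unary potentials $\theta_v$ are arbitrary, and $w_{uv}\ge0$. The part $E_0$ is submodular.

Taking $q=K$ and $P=0$ gives all submodular energies. Taking $q=1$ gives all Potts energies. In between, the levels may be depth layers, for example, each containing many unordered object classes.

**Approximation ratio.** Let $\mathrm{OPT}$ be the minimum of (1). Let $\mathrm{OPT}_0$ be the minimum of $E_0^M$, the same objective without Potts terms. Since (1) can have either sign, we measure it from $\mathrm{OPT}_0$. An algorithm has *ratio* $\rho$ if its output satisfies

$$\mathbb E\,E^M(\{y\})-\mathrm{OPT}_0\le\rho\,(\mathrm{OPT}-\mathrm{OPT}_0).\tag{3}$$

The right-hand side is at most $\rho M\sum w_{uv}$ for every $\lambda$, and it vanishes when $P=0$.

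Inequality (3) also implies the usual kind of guarantee. Suppose $E_0\ge0$ and Hamming diversity is written, up to a constant, as a penalty $\lambda$ on each pair of equal labels at a node. Then $\mathrm{OPT}_0\ge0$, so the expected objective is at most $\rho\,\mathrm{OPT}$.

## 3 M-Best-Diverse Labelings for Energies with Potts Terms

**Failure of ordering.** Join two nodes by a Potts term of weight 1. Use large unary costs and a large $\lambda$ to force the label sets $\{1,\dots,M\}$ and $\{2,\dots,M+1\}$ on them. The best arrangement pays 1, whereas the ordered one pays $M$. We will therefore order only the levels, and arrange the labels within each level by a different rule.

**Relaxation.** Let $\mathcal X=\{x\in\mathbb R_{\ge0}^L:\sum_lx_l=M\}$ be the set of fractional count vectors. For $x\in\mathcal X^{\mathcal V}$, $0\le t\le q$ and $r\in(0,M]$ put

$$c_{vt}=\sum_{l:\,h(l)\le t}x_{vl},\qquad a_v(r)=\min\{t:c_{vt}\ge r\},\qquad \hat S(x)=\int_0^MS(a(r))\,dr.$$

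Up to scaling, $\hat S$ is the Lovász extension of $S$ on a product of chains. It is convex and piecewise linear, and a subgradient is obtained by sorting the numbers $c_{vt}$ [20].

For a concave measure, let $\varphi_{vl}$ be the linear interpolation of the convex function $n\mapsto n\theta_v(l)-\lambda g_{vl}(n)$. Define

$$G(x)=\hat S(x)+\sum_{v,l}\varphi_{vl}(x_{vl}),\qquad D(x)=\tfrac12\sum_{uv}w_{uv}\|x_u-x_v\|_1.$$

If $n$ is the count vector of $\{y\}$, then $G(n)\le E_0^M(\{y\})$ by Theorem A(1), and $D(n)\le\sum_iP(y^i)$. Hence

$$\min_{x\in\mathcal X^{\mathcal V}}\ G(x)+D(x)\ \le\ \mathrm{OPT}.\tag{4}$$

The ellipsoid method finds an exact minimizer of (4) in polynomial time [21].

**Selecting items.** Let $J$ be a finite set of *items* with masses $p\in[0,1]^J$ and total mass $s$. Draw, all independently, a uniform $u_a\in(0,1)$ and a standard exponential $\xi_a$ for each item. Give item $a$ the key

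$$k_a=\begin{cases}-\xi_a/(1-p_a),&u_a<p_a,\\ \xi_a/p_a,&\text{otherwise.}\end{cases}$$

Items of mass 1 have key $-\infty$, and items of mass 0 have key $+\infty$. Let $A(p,m)$ consist of the $m$ items with the smallest keys. For $m\in\{\lfloor s\rfloor,\lceil s\rceil\}$, this set contains all items of mass 1 and none of mass 0.

**Lemma 1.** *Let $\nu$ be uniform on $[0,1)$ and independent of the keys, and put $A(p)=A(p,\lfloor s+\nu\rfloor)$. With the same random variables used for $p$ and $p'$,*

$$\mathbb E\,|A(p)\triangle A(p')|\le21\,\|p-p'\|_1.$$

**Assigning items to slots.** Give each slot an independent, uniformly random preference order on all items. Let $I\subseteq[M]$ and let $A$ be a set of $|I|$ items. The slots of $I$, in increasing order, each take their most preferred remaining item of $A$. Call the resulting bijection $\mu_{I,A}$. Two such maps *differ* at a slot if their values differ there or only one of them is defined there.

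**Lemma 2.** *The expected number of slots at which $\mu_{I,A}$ and $\mu_{I',A'}$ differ is at most $2H_M\max(|I\triangle I'|,|A\triangle A'|)$.*

**Rounding.** The items are the pairs $(l,j)\in L\times[M]$. Draw a uniform $\tau\in[0,1)$, the variables $u_a,\xi_a$, and the preference orders. These are drawn independently, once, and shared by all nodes. For each node $v$ and level $t$ do the following.

1. Reserve the slots $I_{vt}=\{i:\lfloor c_{v,t-1}+\tau\rfloor<i\le\lfloor c_{vt}+\tau\rfloor\}$.
2. Give each item $(l,j)$ with $h(l)=t$ the mass $\min(1,\max(0,x_{vl}-j+1))$. Call this mass vector $p_{vt}$, and select $A_{vt}=A(p_{vt},|I_{vt}|)$.
3. If $\mu_{I_{vt},A_{vt}}$ maps slot $i$ to $(l,j)$, set $y_v^i=l$.

The random reals are only used in comparisons, so their digits can be generated on demand in expected polynomial time.

**Lemma 3.** *Let $\{y\}$ be the rounding of $x\in\mathcal X^{\mathcal V}$ and let $n$ be its count vector. Then $n_{vl}\in\{\lfloor x_{vl}\rfloor,\lceil x_{vl}\rceil\}$, and*

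$$\mathbb E\sum_iS(h(y^i))=\hat S(x),\qquad \mathbb E\,D(n)\le(q+21)D(x),\qquad \mathbb E\sum_iP(y^i)\le4(q+21)H_M\,D(x).$$

The mean of $n$ need not equal $x$. When $x$ is optimal, however, the cost of this bias is controlled by the Potts terms alone, however large the unary costs and $\lambda$ are.

**Lemma 4.** *If $x$ is a minimizer of (4), its rounding satisfies*

$$\mathbb E\,E_0^M(\{y\})\le G(x)+D(x)+\mathbb E\,D(n).$$

Lemmas 3 and 4 give the first part of our main result.

**Theorem 1.** *Let $E$ have the form (2). The following ratios are attained in time polynomial in $|\mathcal V|$, $K$, $M$ and the encoding length of the data:*

1. *ratio $6(q+21)H_M$ for every concave measure, by a randomized algorithm;*
2. *ratio $K-1$ for every admissible measure, by a deterministic algorithm.*

*If $P=0$, both algorithms return an optimal tuple.*

The second part follows directly from Theorem A(2) and contains its tractability statement as the case $P=0$. We record it because it turns out to be optimal.

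**Corollary 1.** *For Potts energies with Hamming diversity, ratio $\min(K-1,\,132H_M)$ is attainable in polynomial time.*

**Corollary 2.** *Replace the Potts terms in (2) by any potentials $\theta_{uv}$ with $w_{uv}[\![l\ne l']\!]\le\theta_{uv}(l,l')\le\kappa w_{uv}[\![l\ne l']\!]$. Then Theorem 1 holds with both ratios multiplied by $\kappa$.*

## 4 Lower bounds

The logarithm in Theorem 1 comes from assigning labels to slots. No assignment rule avoids it, even on average.

**Lemma 5.** *Let $K=2M$. For each $M$-element set $C\subset L$ fix an ordering $\sigma_C\in L^M$ of $C$. Then the mean of $d_H(\sigma_C,\sigma_{C'})$ over all pairs with $|C\setminus C'|=1$ is at least $1+\frac13\lfloor\log_2M\rfloor$.*

To turn this into a bound for all algorithms, we use Unique Games. An instance is a graph with a permutation $\pi$ of $[R]$ on each edge. An assignment $r$ of elements of $[R]$ to the vertices satisfies the edge $ww'$ if $r(w')=\pi(r(w))$.

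The Unique Games Conjecture [22] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some assignment satisfies at least a $1-\eta$ fraction of the edges, or none satisfies more than an $\eta$ fraction. A proof has been announced [23]. We keep the conjecture as an explicit hypothesis.

**Theorem 2.** *Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time algorithm has*

1. *a ratio below $1+\frac13\lfloor\log_2M\rfloor$ for Potts energies with Hamming diversity, for any fixed $M\ge2$ and $K=2M$;*
2. *a ratio below $q-1$ for energies (2), for any fixed $q=K\ge3$ and $M=1$.*

Thus Theorem 1(1) has the optimal order of growth in $M$ for Potts energies, and its linear dependence on $q$ is necessary. The ratio in Theorem 1(2) cannot be improved at all.

## 5 Conclusions

The tractability of joint diverse inference degrades in a controlled way when Potts terms are added to a submodular energy. Ordering the levels and arranging labels randomly within them gives ratio $O(q\log M)$. For Potts energies this is optimal up to a constant, assuming the Unique Games Conjecture.

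Our results have limits. The logarithmic bound requires a concave measure. When both $q$ and $M$ grow, we do not know whether the product $q\log M$ is necessary. We have not optimized the constants, so the improvement over the ratio $2M$ is asymptotic, and we report no experiments.

## References

[1] A. Kirillov, D. Schlesinger, D. Vetrov, C. Rother, B. Savchynskyy. M-best-diverse labelings for submodular energies and beyond. NIPS, 2015.

[2] D. Batra, P. Yadollahpour, A. Guzman-Rivera, G. Shakhnarovich. Diverse M-best solutions in Markov random fields. ECCV, 2012.

[3] A. Kirillov, B. Savchynskyy, D. Schlesinger, D. Vetrov, C. Rother. Inferring M-best diverse labelings in a single one. ICCV, 2015.

[4] A. Kirillov, A. Shekhovtsov, C. Rother, B. Savchynskyy. Joint M-best-diverse labelings as a parametric submodular minimization. NIPS, 2016.

[5] M. de Berg, A. López Martínez, F. Spieksma. Finding diverse solutions in combinatorial problems with a distributive lattice structure. arXiv:2504.02369, 2025.

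[6] Y. Iwamasa, T. Matsuda, S. Morihira, H. Sumita. A general framework for finding diverse solutions via network flow and its applications. arXiv:2504.17633, 2025.

[7] T. Hanaka et al. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940, 2022.

[8] Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. TPAMI, 2001.

[9] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[10] S. Chen, D. Di Castro, Z. Karnin, L. Lewin-Eytan, J. Naor, R. Schwartz. Correlated rounding of multiple uniform matroids and multi-label classification. ICALP, 2017.

[11] J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. Dimension-free correlated sampling for the hypersimplex. ITCS, 2026.

[12] N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.

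[13] T. Cesari, R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

[14] B. Rosén. Asymptotic theory for order sampling. J. Statist. Plann. Inference, 1997.

[15] A. Berger, W. Kuszmaul, A. Polak, J. Tidor, N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. ICALP, 2022.

[16] W. Kuszmaul. Strongly history-independent storage allocation: new upper and lower bounds. FOCS, 2023.

[17] J. Lee, A. Naor. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. GAFA, 2004.

[18] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar. On the hardness of approximating multicut and sparsest-cut. Comput. Complexity, 2006.

[19] R. Manokaran, J. Naor, P. Raghavendra, R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. STOC, 2008.

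[20] F. Bach. Submodular functions: from discrete to continuous domains. Math. Program., 2019.

[21] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[22] S. Khot. On the power of unique 2-prover 1-round games. STOC, 2002.

[23] OpenAI. The Unique Games Theorem. Preprint, September 2026.

[24] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

# Supplementary Materials

### Proof of Lemma 1

By the triangle inequality, we may assume that $p'$ is obtained by increasing one coordinate $p_a$. This lowers the key of $a$, leaves the other keys unchanged, and raises the number of selected items from some $m$ to some $m'\ge m$. So $a$ may enter the selection but cannot leave it. The other selected items always form an initial segment of one fixed order. Therefore

$$|A(p)\triangle A(p')|\le(m'-m)+2[\![a\text{ enters}]\!].$$

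Since $\mathbb E(m'-m)=p'_a-p_a$, it suffices to show that $f(\alpha)=\Pr(a\in A(p))$ is 10-Lipschitz as a function of $\alpha=p_a$.

*A formula for $f$.* Let $T_m$ be the $m$-th smallest of the other keys. Put $T_0=-\infty$, and $T_m=+\infty$ if there are fewer than $m$ other keys. For $0<\alpha<1$,

$$f=\sum_m\Lambda_mF_m,\qquad \Lambda_m=\max(0,1-|s-m|),\qquad F_m=\Pr(k_a<T_m).$$

For finite $T$,

$$\Pr(k_a<T)=\begin{cases}1-(1-\alpha)e^{-\alpha T},&T>0,\\ \alpha e^{-(1-\alpha)|T|},&T<0.\end{cases}$$

If $T_m=+\infty$ then $\Lambda_m\le\alpha$, and if $T_m=-\infty$ then $\Lambda_m\le1-\alpha$. Hence $f$ tends to $f(0)=0$ and $f(1)=1$ at the endpoints. It is continuous on $[0,1]$, and differentiable in the interior wherever $s$ is not an integer.

The $\alpha$-derivative of $\Pr(k_a<T)$ is at most $1+T\Pr(k_a>T)$ for finite $T>0$. It is at most $1+|T|\Pr(k_a<T)$ for finite $T<0$, and it is zero for infinite $T$. Write $k_{(j)}$ for the $j$-th smallest of all keys, with $k_{(0)}=-\infty$ and $k_{(|J|+1)}=+\infty$. Then $T_m=k_{(m)}$ if $k_a>T_m$, and $T_m=k_{(m+1)}$ if $k_a<T_m$. Denoting positive and negative parts by superscripts, we obtain

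$$F_m'\le1+\mathbb E\,k_{(m)}^++\mathbb E\,k_{(m+1)}^-.\tag{5}$$

*The two order statistics.* Fix $m$ with $\Lambda_m>0$. Condition on the set $Q$ of items with negative keys, and put

$$N=|Q|,\qquad Z_+=\sum_{b\notin Q}p_b,\qquad Z_-=\sum_{b\in Q}(1-p_b).$$

Note that $Z_+-Z_-=s-N$.

If $m\le N$, then $k_{(m)}^+=0$. Otherwise $k_{(m)}$ is the time of the $(m-N)$-th ring among independent exponential clocks, whose rates are at most 1 and sum to $Z_+$. After $j$ rings the remaining rate is at least $Z_+-j$. Before the last ring it is thus at least $Z_-+s-m+1\ge\Lambda_m$. Before each earlier ring it is at least $1+Z_-$, and there are $m-N-1\le Z_+$ earlier rings. This gives the first inequality below. The second follows in the same way from the clocks of $Q$:

$$\mathbb E\,k_{(m)}^+\le\frac1{\Lambda_m}+\mathbb E\frac{Z_+}{1+Z_-},\qquad \mathbb E\,k_{(m+1)}^-\le\frac1{\Lambda_m}+\mathbb E\frac{Z_-}{1+Z_+}.$$

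Let $Z_-^b$ be $Z_-$ without the contribution of item $b$. By independence,

$$\mathbb E\frac{Z_+}{1+Z_-}=\sum_bp_b(1-p_b)\,\mathbb E\frac1{1+Z_-^b}\le2\sum_bp_b(1-p_b)\,\mathbb E\frac1{2-p_b+Z_-^b}=2\,\mathbb E\frac{Z_-}{1+Z_-}\le2.$$

Symmetrically, $\mathbb E[Z_-/(1+Z_+)]\le2$.

*Conclusion.* By (5), $\Lambda_mF_m'\le5\Lambda_m+2$. At most two of the weights $\Lambda_m$ are nonzero, and they sum to 1, so $\sum_m\Lambda_mF_m'\le9$. Also $\sum_m\Lambda_m'F_m=F_{\lceil s\rceil}-F_{\lfloor s\rfloor}\le1$. Hence $0\le f'\le10$. ∎

### Proof of Lemma 2

First let $I'=I\cup\{i\}$ and $A'=A\cup\{a\}$, and run the two assignments side by side.

Before slot $i$ is reached, the second run has the remaining items of the first and one more. If a slot prefers that extra item, the item it takes in the first run becomes the new extra item.

After slot $i$, the two sets of remaining items have equal size and differ by at most one exchange. This property persists, because a slot that takes an item common to both sets in both runs takes the same item.

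Consider a slot of $I$ at which the first run has $r$ items left. If the two remaining sets differ, their union has $r+1$ items, of which at most two are not common. The slot's preferences are independent of the earlier choices, so the runs differ there with probability at most $2/(r+1)$. Counting slot $i$ as well, the expected number of differences is at most

$$1+\sum_{r=1}^{M-1}\frac2{r+1}\le2H_M.$$

In general, choose $I_0\subseteq I\cap I'$ and $A_0\subseteq A\cap A'$, both of size $\min(|I\cap I'|,|A\cap A'|)$. Pass from $(I,A)$ down to $(I_0,A_0)$ and then up to $(I',A')$, one slot and one item at a time. This takes $\max(|I\triangle I'|,|A\triangle A'|)$ steps, and the triangle inequality finishes the proof. ∎

### Proof of Lemma 3

The total mass of $p_{vt}$ is $s_{vt}=c_{vt}-c_{v,t-1}$. Let $\nu$ be the fractional part of $c_{v,t-1}+\tau$. Then $\nu$ is uniform and $|I_{vt}|=\lfloor s_{vt}+\nu\rfloor$. So all items of mass 1 are selected and none of mass 0, which gives $n_{vl}\in\{\lfloor x_{vl}\rfloor,\lceil x_{vl}\rceil\}$.

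Slot $i$ belongs to $I_{vt}$ exactly when $c_{v,t-1}<i-\tau\le c_{vt}$. Hence $h(y^i)=a(i-\tau)$. Averaging over $\tau$ and summing over $i$ gives the identity for $\hat S$.

Now fix nodes $u,v$ and put $\delta=\frac12\|x_u-x_v\|_1$. For a level $t$, let $\nu$ be the fractional part of $c_{u,t-1}+\tau$. Put

$$m=|I_{ut}|=\lfloor s_{ut}+\nu\rfloor,\qquad m'=\lfloor s_{vt}+\nu\rfloor.$$

The sets $A(p_{vt},\cdot)$ are nested, and the sizes of $I_{ut}$ and $I_{vt}$ differ by at most $|I_{ut}\triangle I_{vt}|$. Therefore the quantity $W_t=\max(|I_{ut}\triangle I_{vt}|,|A_{ut}\triangle A_{vt}|)$ satisfies

$$W_t\le|A(p_{ut},m)\triangle A(p_{vt},m')|+|m-m'|+|I_{ut}\triangle I_{vt}|.$$

Lemma 1 bounds the expectation of the first term. For the other two, use $\mathbb E|\lfloor b+\tau\rfloor-\lfloor b'+\tau\rfloor|=|b-b'|$. We get

$$\mathbb E\,W_t\le22\|p_{ut}-p_{vt}\|_1+|c_{u,t-1}-c_{v,t-1}|+|c_{ut}-c_{vt}|.$$

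We have $\sum_t\|p_{ut}-p_{vt}\|_1=2\delta$. Also $|c_{ut}-c_{vt}|\le\delta$, and this difference is zero for $t=0$ and $t=q$. Thus

$$\mathbb E\sum_tW_t\le44\delta+2(q-1)\delta=2(q+21)\delta.$$

The bound on $\mathbb E\,D(n)$ follows from $\|n_u-n_v\|_1\le\sum_tW_t$.

If $y_u^i\ne y_v^i$, then at some level the assignments of $u$ and $v$ differ at slot $i$. The preference orders are independent of the sets $I$ and $A$. So by Lemma 2, the expected number of such slots is at most $2H_M\cdot2(q+21)\delta$. Multiplying by $w_{uv}$ and summing over the edges gives the last bound. ∎

### Proof of Lemma 4

Let $\bar n=\mathbb E\,n$. Since $\mathbb E\lfloor c_{vt}+\tau\rfloor=c_{vt}$, the vectors $\bar n$ and $x$ have the same level sums. Hence $\hat S(\bar n)=\hat S(x)$. Each $\varphi_{vl}$ is affine on $[\lfloor x_{vl}\rfloor,\lceil x_{vl}\rceil]$, and this interval contains $n_{vl}$. With Lemma 3 this gives

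$$\mathbb E\,E_0^M(\{y\})=G(\bar n).$$

Consider $x^\varepsilon=x+\varepsilon(x-\bar n)$ for a small $\varepsilon>0$. The integral coordinates of $x$ do not move. The other coordinates stay inside their unit intervals, and the level sums are unchanged. So $x^\varepsilon$ is feasible and

$$G(x^\varepsilon)=G(x)+\varepsilon\,(G(x)-G(\bar n)).$$

Since $D$ is a seminorm, $D(x^\varepsilon)\le D(x)+\varepsilon(D(x)+D(\bar n))$. Optimality of $x$ now yields

$$G(\bar n)\le G(x)+D(x)+D(\bar n).$$

Finally, $D(\bar n)\le\mathbb E\,D(n)$ by convexity. ∎

### Proof of Theorem 1 and its corollaries

*Part 1.* Round a minimizer $x$ of (4). By (4) and Lemmas 3 and 4,

$$\mathbb E\,E^M(\{y\})\le\mathrm{OPT}+(q+21)(1+4H_M)D(x).$$

Applying Lemma 4 to the instance with all $w_{uv}=0$ shows that $\mathrm{OPT}_0\le\min G$. Therefore

$$D(x)\le\mathrm{OPT}-G(x)\le\mathrm{OPT}-\mathrm{OPT}_0.$$

The ratio is at most $1+(q+21)(1+4H_M)\le6(q+21)H_M$. If $P=0$, the expected objective is at most $\mathrm{OPT}$, so the output is optimal with probability 1.

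*Part 2.* The function $P'(y)=\sum w_{uv}|y_u-y_v|$ is submodular and satisfies $P\le P'\le(K-1)P$. Let $\{y\}$ be optimal for the energy $E_0+P'$, as computed by Theorem A(2). Let $\{z\}$ be optimal for $E$. Then

$$E^M(\{y\})-\mathrm{OPT}_0\le\big(E_0^M(\{z\})-\mathrm{OPT}_0\big)+(K-1)\sum_iP(z^i).$$

Both terms on the right are nonnegative, so their sum is at most $(K-1)(\mathrm{OPT}-\mathrm{OPT}_0)$.

*Corollaries.* Corollary 1 is the case $q=1$. For Corollary 2, run the algorithm with the Potts weights $w_{uv}$. For every tuple, the true value of $E^M-\mathrm{OPT}_0$ lies between its value under these Potts terms and $\kappa$ times that value. ∎

### Proof of Lemma 5

Let $N(r)$ be the mean of $d_H(\sigma_C,\sigma_{C'})$ over the pairs with $|C\setminus C'|=r$. Clearly $N(r)\ge r$. We show that

$$\frac{N(r)}r\ge\frac{N(2r)}{2r}+\frac13\qquad\text{whenever }2r\le M.\tag{6}$$

Applying (6) with $r=1,2,4,\dots$ then proves the lemma.

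Take disjoint label sets $T,B_1,\dots,B_4$ with $|T|=M-2r$ and $|B_i|=r$. Form the six sets $C_{ij}=T\cup B_i\cup B_j$. Twelve pairs of them are *near*, differing by $r$ exchanges. The other three pairs are *far*, differing by $2r$ exchanges.

*One slot.* Fix a slot, and let $e_{ij}\in\mathbb R^L$ be the unit vector of the label it holds in $\sigma_{C_{ij}}$. Suppose its label differs on $\alpha$ near pairs and $\beta$ far pairs. Put

$$m_1=e_{12}+e_{34},\qquad m_2=e_{13}+e_{24},\qquad m_3=e_{14}+e_{23}.$$

Any two far pairs are the diagonals of a quadrilateral whose sides are near pairs. The sum of its squared sides minus the sum of its squared diagonals equals the corresponding $\|m_j-m_k\|_2^2$. Adding the three identities gives

$$2(\alpha-2\beta)=\sum_{j<k}\|m_j-m_k\|_2^2.$$

Call the slot *regular* if $m_1=m_2=m_3$. In that case $\alpha-2\beta=0$. Otherwise at least two of the differences are nonzero integer vectors with coordinate sum zero, so $\alpha-2\beta\ge2$.

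*At least $2r$ slots are irregular.* A regular slot is either constant, or it holds the same two distinct labels on every far pair. In the second case, each of its labels occurs on one member of each far pair. Such a triple of sets consists either of the three sets containing some $B_i$ or of the three sets avoiding it. We then say that the slot has *type* $i$.

Triples belonging to different types intersect, and no ordering contains a label twice. Hence a label that occurs in a slot of type $i$ never occurs in a constant slot or in a slot of another type.

Let $P_i$ be the set of labels in slots of type $i$ when $B_i$ is present, and $Q_i$ the corresponding set when $B_i$ is absent. Then $|P_i|=|Q_i|$ and $Q_i\subseteq T$. A label of $B_i$ can occur in a regular slot only if the slot has type $i$.

Consequently, for $i=1,2$, all labels of $B_i\setminus P_i$ and of $Q_i\setminus P_i$ occupy irregular slots in $\sigma_{C_{12}}$. These are at least $r$ labels, because

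$$|Q_i\setminus P_i|=|P_i\setminus Q_i|\ge|B_i\cap P_i|.$$

The labels obtained for $i=1$ and $i=2$ are distinct, since $Q_1\cap Q_2=\emptyset$. So at least $2r$ slots are irregular.

*Averaging.* The sum of $\alpha-2\beta$ over all slots is therefore at least $4r$. Averaging over all choices of $T,B_1,\dots,B_4$ gives $12N(r)-6N(2r)\ge4r$, which is (6). ∎

### Proof of Theorem 2

For a finite set $\Omega$ and a uniform $\omega\in\Omega^R$, let $\omega^{(r)}$ be obtained by resampling coordinate $r$. The *influence* of $r$ on a function $f$ is $\Pr(f(\omega)\ne f(\omega^{(r)}))$. We use the following consequence of the Kahn–Kalai–Linial theorem for finite product spaces [24, Section 10.3].

> For every finite $\Omega$ and all $\Gamma,\gamma>0$ there is a $\zeta>0$, independent of $R$, such that every $f\colon\Omega^R\to\{0,1\}$ with total influence at most $\Gamma$ and all influences below $\zeta$ has variance at most $\gamma$.

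*Templates.* A *template* consists of a finite set $\Sigma$, sets $\Omega_s\subseteq L^M$ of equal size for $s\in\Sigma$, and a distribution on *links* $(s,s',t,d)$. In a link, $t\colon\Omega_s\to\Omega_{s'}$ is a bijection and $d\colon\Omega_s\times\Omega_{s'}\to[0,M]$ is a cost. With $b$ uniform in $\Omega_s$, define

$$c_{\rm yes}=\mathbb E\,d(b,t(b)),\qquad c_{\rm no}=\min_{\sigma\in\prod_s\Omega_s}\mathbb E\,d(\sigma_s,\sigma_{s'}).$$

For part 1, let $\Sigma$ be the family of $M$-element subsets of $[2M]$, and let $\Omega_C$ be the set of orderings of $C$. A link is a uniformly random pair $C,C'$ with $|C\setminus C'|=1$. The map $t$ substitutes the new label for the old one, and $d=d_H$. Then $c_{\rm yes}=1$, and $c_{\rm no}\ge1+\frac13\lfloor\log_2M\rfloor$ by Lemma 5.

For part 2, let $\Sigma$ have one element, with $\Omega=[q-1]$, and take a single link. Its map is the cyclic shift with $t(b)=b-1$ for $b>1$, and its cost is $d(b,b')=[\![b\ne b'+1]\!]$. Then $c_{\rm yes}=1/(q-1)$ and $c_{\rm no}=1$.

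We exclude every ratio $\rho<c_{\rm no}/c_{\rm yes}$. Fix a rational $\varepsilon>0$ with $\rho(c_{\rm yes}+2\varepsilon)<c_{\rm no}-2\varepsilon$, and put $\beta=\varepsilon/M$. The parameter $\eta$ will be chosen last, depending only on $\varepsilon$ and the template.

*The reduction.* Given a Unique Games instance, create a node $(w,s,\omega)$ for every vertex $w$, every $s\in\Sigma$ and every $\omega\in\Omega_s^R$. Write $F_w(s,\omega)$ for the $M$-tuple of labels at this node. For now, require it to lie in $\Omega_s$.

Let $ww'$ be a uniformly random edge with a random orientation, and let $\pi$ be its permutation in that direction. Define $\omega^\pi$ by $\omega^\pi_{\pi(r)}=\omega_r$, and set

$$\begin{aligned}
\ell(w)&=\mathbb E\,d\big(F_w(s,\omega),F_w(s',t\omega)\big),\\
I_r(w)&=\mathbb E\,d_H\big(F_w(s,\omega),F_w(s,\omega^{(r)})\big),\qquad I(w)=\sum_rI_r(w),\\
g(w,w')&=\mathbb E\,d_H\big(F_w(s,\omega),F_{w'}(s,\omega^\pi)\big).
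\end{aligned}$$

In the first line the link is random and $t$ acts coordinate-wise. In the other two, $s$ is uniform. The objective is

$$\mathrm{cost}=\mathbb E\,\ell(w)+\beta\,\mathbb E\,I(w)+\frac\beta\eta\,\mathbb E\,g(w,w').\tag{7}$$

We realize (7) as an instance of (1), with $\lambda=M+1$. Each term $d_H$ is a Potts term summed over the $M$ labelings.

- In part 1, give the node $(w,C,\omega)$ the unary potential $\lambda[\![l\notin C]\!]$ and the Hamming measure. Its contribution to $E_0^M$ is minimal exactly on $\Omega_C$, and is at least $\lambda$ larger elsewhere.
- In part 2, charge $\lambda$ for label $q$ at each node $v$ created above. Add a twin node $v^+$ with the submodular potential $\lambda|y_{v^+}-y_v-1|$. The cost $d$ is then a Potts term between one node and the twin of the other.

In both cases, $E^M-\mathrm{OPT}_0$ equals (7) when no penalty is incurred and exceeds $M$ otherwise. The construction has polynomial size.

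*Completeness.* Suppose the assignment $r$ satisfies at least a $1-\eta$ fraction of the edges. Put $F_w(s,\omega)=\omega_{r(w)}$. Then $\ell(w)=c_{\rm yes}$ and $I(w)\le M$. Also $g\le M$, and $g=0$ on satisfied edges. So the cost is at most $c_{\rm yes}+2\varepsilon$.

*Soundness.* Suppose $E^M-\mathrm{OPT}_0\le c_{\rm no}-2\varepsilon$. This is less than $M$, so no penalty is incurred. Put $\Gamma=4M/\beta^2$.

We claim that there is a $\zeta>0$, independent of $R$ and $\eta$, such that

$$\ell(w)\le c_{\rm no}-\varepsilon\ \text{ and }\ I(w)\le\Gamma\quad\Longrightarrow\quad\max_rI_r(w)\ge\zeta.\tag{8}$$

Indeed, suppose $I(w)\le\Gamma$ and all $I_r(w)<\zeta$. For each $s$ and $b\in\Omega_s$, the function $[\![F_w(s,\cdot)=b]\!]$ has total influence at most $|\Sigma|\Gamma$ and all influences below $|\Sigma|\zeta$. For small enough $\zeta$, the quoted theorem makes its variance less than $\beta/(2|\Omega_s|)$.

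Let $\sigma_s$ be the most frequent value of $F_w(s,\cdot)$. The probability that $F_w(s,\omega)\ne\sigma_s$ is at most the sum of these variances over $b$, hence less than $\beta/2$. It follows that $\ell(w)>c_{\rm no}-M\beta=c_{\rm no}-\varepsilon$. This proves (8).

The vertices $w$ and $w'$ have the same distribution. Markov's inequality, applied to the three terms of (7), gives

$$\Pr(\ell(w)\le c_{\rm no}-\varepsilon)\ge\beta,\qquad \Pr(I(w)>\Gamma)=\Pr(I(w')>\Gamma)\le\frac\beta4,\qquad \Pr\Big(g>\frac\zeta4\Big)\le\frac{4M\eta}{\beta\zeta}.$$

Choose $\eta$ so that the last bound is at most $\beta/4$. Then, with probability at least $\beta/4$, the vertex $w$ satisfies the hypothesis of (8), $I(w')\le\Gamma$, and $g(w,w')\le\zeta/4$.

The triangle inequality gives $|I_r(w)-I_{\pi(r)}(w')|\le2g(w,w')$. So on each such edge there is an $r$ with $I_r(w)\ge\zeta$ and $I_{\pi(r)}(w')\ge\zeta/2$.

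Assign to each vertex $w$ a uniformly random element of $\{r:I_r(w)\ge\zeta/2\}$, or any element of $[R]$ if this set is empty. The set has at most $2\Gamma/\zeta$ elements when $I(w)\le\Gamma$. In expectation, this assignment satisfies at least a fraction

$$\frac\beta4\Big(\frac\zeta{2\Gamma}\Big)^2$$

of the edges. This exceeds $\eta$ once $\eta$ is small enough.

*Conclusion.* Suppose an algorithm has ratio $\rho$. On instances in the first case of the conjecture, Markov's inequality shows that it finds a tuple with $E^M-\mathrm{OPT}_0\le c_{\rm no}-2\varepsilon$ with probability bounded away from zero. In the second case no such tuple exists. Repeating the algorithm therefore decides an NP-hard problem with one-sided error, which gives $\mathrm{NP}=\mathrm{RP}$. ∎
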